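# Stochastic differential equations driven by an arbitrary unknown Gaussian noise: Identifiability and non parametric estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $dX_t=b(X_t)dt+dG_t$ in $\mathbb R^d$ on a bounded interval, with a fixed initial value $x_0$ and a locally Lipschitz, non-explosive drift. The noise $G$ is any continuous centered Gaussian process starting at zero, and its covariance is unknown. We prove that the law of $X$ always determines the trend $b(x_t)$, where $x$ is the noiseless solution. In dimension one, for every nonzero noise, it determines the drift and the covariance if and only if $b$ is not of the form $b(y)=\theta(y-x_0)$. These results come from a rigidity theorem: a Lipschitz Volterra perturbation of the identity that sends $G$ to a Gaussian process is affine on the support of $G$. From $N$ independent paths we construct a trend estimator that is uniformly consistent over compact classes of drifts and tight families of noises, with no small noise assumption. In identifiable finite-dimensional linear families of Lipschitz drifts, the drift estimator is asymptotically normal at rate $\sqrt N$. Discrete observations are also treated.

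**Keywords:** general Gaussian noise, unknown covariance, identifiability, Volterra maps, nonparametric estimation.

**2020 Mathematics Subject Classification:** 62M09, 62G05, 60G15, 60H10.

## 1 Introduction

Kernel estimation of the trend of a diffusion with small noise goes back to Kutoyants [13]. Mishra and Prakasa Rao [15] carried it over to fractional Brownian motion. Chen and Zhou [6] introduced a wider class of Gaussian noises in their study of the Ornstein–Uhlenbeck process. For this class, Araya, Torres and Rubilar [2] estimated the trend $b(x_t)$ of the nonlinear equation $dX_t=b(X_t)dt+\varepsilon dG_t$ as $\varepsilon\to0$.

The estimator of [2] is consistent without knowledge of the covariance, but only because the noise vanishes. For fixed $\varepsilon$, averaging it over many paths and shrinking the bandwidth gives $E\,b(X_t)$, which in general differs from the trend. The usual methods for a fixed noise level rely on a model for the noise: Brownian motion in [7], fractional Brownian motion in [8], and Ornstein–Uhlenbeck noise with unknown parameters in [9, 20]. As shown in [9], a correlated noise can hide the drift completely from the mean of short increments.

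We ask whether the drift can be separated from a Gaussian noise that is neither small nor modelled. Every candidate drift explains the data with some residual, so the question is whether two drifts can both leave a centered Gaussian residual. For a fixed initial value and locally Lipschitz, non-explosive drifts, we prove the following.

- In every dimension and for every continuous centered Gaussian noise, the law of $X$ determines the trend (Theorem 3.4).
- In dimension one, for every nonzero noise, it also determines the drift and the covariance. The only exception is the Ornstein–Uhlenbeck equation started at its equilibrium, which is the equation of [6] (Corollary 3.5). In higher dimension, under a condition on the support of the noise, the only obstruction is an autonomous subsystem of this type.
- From independent paths, the trend can be estimated consistently, uniformly over compact classes of drifts and tight families of noises (Theorem 4.1). In identifiable finite-dimensional linear families of Lipschitz drifts, the rate is $\sqrt N$ for every noise (Theorem 4.3).

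The main step is Theorem 3.2: a Lipschitz Volterra perturbation of the identity that sends a Gaussian process to a Gaussian process is affine on the support. Two related cases are classical. For Brownian noise the statement follows from the theory of Gaussian semimartingales [17]. In discrete time, with nondegenerate noise, it is the uniqueness of increasing triangular maps [4]. A similar exceptional role of linear Gaussian models is known in causal inference [10].

Both classical arguments rely on innovations, and a general Gaussian noise need not have any. It may have finite rank, or analytic paths that are determined by an arbitrarily short initial piece. The laws corresponding to two drifts may then be singular. We know of no earlier rigidity or identifiability result that covers all continuous Gaussian noises.

Our starting point is that the Euler scheme used in [2, Section 4] is a triangular map. To reach it from continuous time, we add an independent noise with intensity $e^{\lambda(t-T)}$. This creates innovations and absorbs the discretization error, at a cost in entropy of order $1/\lambda$. The computation for triangular maps is in the spirit of Talagrand [19]. Choosing an anisotropic smoothing to make a commutator small is an idea familiar from transport equations [1].

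Section 2 fixes the notation and the model. Section 3 contains the rigidity and identifiability theorems. The estimator is studied in Section 4, and its discrete version in Section 5.

## 2 Preliminaries

### 2.1 General Gaussian noise

Let $\mathcal C$ be the space of continuous paths $g:[0,T]\to\mathbb R^d$ with $g_0=0$. We write
$$\|g\|_t=\sup_{s\le t}|g_s|,\qquad \|g\|=\|g\|_T,\qquad \langle u,g\rangle=\int_0^Tu_t\cdot g_t\,dt .$$
For random elements $\xi,\zeta$ we set $d_{TV}(\xi,\zeta)=\sup_B|P(\xi\in B)-P(\zeta\in B)|$.

A *noise* is any centered Gaussian process $G$ with paths in $\mathcal C$. The support $\mathcal K$ of its law is a closed linear subspace of $\mathcal C$, and $\|G\|$ has moments of all orders [3]. The following condition is assumed only where stated.

**(N)** There is a nonzero continuous function $\kappa:[0,T]\to\mathbb R$ such that the path $\kappa y$ belongs to $\mathcal K$ for every $y\in\mathbb R^d$.

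**Remark 2.1.** For $d=1$, (N) only says that $G$ is not identically zero. For $d\ge2$ it holds if the coordinates of $G$ are independent copies of a nonzero noise, or if $\mathcal K=\mathcal C$. It is preserved when $G$ is multiplied by an invertible matrix.

### 2.2 The model

Fix $x_0\in\mathbb R^d$ and consider
$$X_t=x_0+\int_0^tb(X_s)\,ds+G_t,\qquad 0\le t\le T. \tag{2.1}$$
The noise level $\varepsilon$ is absorbed in $G$.

Let $\mathcal B$ be the class of locally Lipschitz drifts that are *non-explosive*: equation (2.1) has a solution on $[0,T]$ when $G$ is replaced by any $g\in\mathcal C$. We give $\mathcal B$ the topology of locally uniform convergence. It contains all Lipschitz drifts. It also contains all locally Lipschitz drifts with $(b(y)-b(z))\cdot(y-z)\le L|y-z|^2$, such as the double well $y-y^3$.

Denote the solution by $\Phi_b(g)$. The inverse of $\Phi_b$ is the *residual*
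$$\Gamma_b(\omega)_t=\omega_t-x_0-\int_0^tb(\omega_s)\,ds,\qquad \omega\in x_0+\mathcal C .$$
The noiseless solution is $x=\Phi_b(0)$, and the *trend* is the function $t\mapsto b(x_t)$.

**Definition 2.2.** A *Volterra field* is a map $A:\mathcal C\to\mathcal C$ of the form $A(g)_t=\int_0^ta_s(g)\,ds$, where $s\mapsto a_s(g)$ is continuous and, for some $L<\infty$,
$$|a_s(g)-a_s(h)|\le L\|g-h\|_s,\qquad g,h\in\mathcal C,\ s\in[0,T]. \tag{2.2}$$
A *Volterra map* is a map $I+A$ with $A$ a Volterra field. A homeomorphism $U$ of $\mathcal C$ is *locally Volterra* if there are Volterra maps $U_n$ such that, for each $g$, $U_n(g)=U(g)$ for all large $n$.

**Lemma 2.3.**

(i) *The Volterra maps form a group of homeomorphisms of $\mathcal C$.*

(ii) *The maps $(b,g)\mapsto\Phi_b(g)$ and $(b,\omega)\mapsto\Gamma_b(\omega)$, with $b\in\mathcal B$, are jointly continuous.*

(iii) *For $b,f\in\mathcal B$, the map*
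$$\Gamma_f\Phi_b(g)=g+\int_0^\cdot(b-f)(\Phi_b(g)_s)\,ds \tag{2.3}$$
*is locally Volterra. It is a Volterra map if $b$ and $f$ are Lipschitz.*

(iv) *Let $t_*<t$, $r>0$ and $C_r=\sup\{|b(y)|:|y-x_{t_*}|\le r+1\}$. If $g=0$ on $[0,t_*]$, $\|g\|_t\le r$ and $C_r(t-t_*)<1$, then*
$$|\Phi_b(g)_s-x_{t_*}-g_s|\le C_r(t-t_*),\qquad t_*\le s\le t .$$

*Proof.* (i) Let $U=I+A$. Picard iteration shows that $U$ is bijective, and Gronwall's lemma gives $\|U^{-1}g-U^{-1}h\|_s\le e^{LT}\|g-h\|_s$. The integrand of $U^{-1}$ is $-a_s\circ U^{-1}$, and that of a composition $U'U$ is $a_s+a'_s\circ U$. Both satisfy (2.2).

(ii) The claim is clear for $\Gamma$. Let $(b_n,g_n)\to(b,g)$, $\omega=\Phi_b(g)$ and $\omega^n=\Phi_{b_n}(g_n)$. Let $L$ be the Lipschitz constant of $b$ on the centered ball $B$ of radius $\sup|\omega|+1$. Until $|\omega^n-\omega|$ reaches $1$, Gronwall's lemma bounds it by $e^{LT}(\|g_n-g\|+T\sup_B|b_n-b|)$. This bound tends to zero.

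(iii) The map is a homeomorphism with inverse $\Gamma_b\Phi_f$. For Lipschitz drifts, (2.2) follows from Gronwall's lemma. In general, obtain $U_n$ by composing $b$ and $f$ with the projection onto the centered ball of radius $n$.

(iv) The bound holds until the solution leaves the ball that defines $C_r$, and it prevents the solution from leaving that ball. □

## 3 Identifiability

The next proposition takes the place of Girsanov's theorem. Its inequality involves neither $L$ nor $T$ nor $d$, and the only feature of the covariance in it is the maximal variance.

**Proposition 3.1.** *Let $G$ be a noise and $A$ a Volterra field. Let $\sigma>0$ satisfy $\sup_tE|G_t|^2\le\sigma^2$.*

(a) *We have*
$$E\left[1-\exp\left(-\frac{3\|A(G)\|^2}{16\sigma^2}\right)\right]\le 3\,d_{TV}\big(G+A(G),\,G\big).$$

(b) *If $E[\langle u,A(G)\rangle e^{i\langle u,G\rangle}]=0$ for all $u\in\mathcal C$, then $A(G)=0$ almost surely.*

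*Proof.* **Step 1: an auxiliary noise.** Let $W$ be a $d$-dimensional Brownian motion independent of $G$. For $\lambda>0$ put
$$w_s=e^{\lambda(s-T)},\qquad Z_t=\int_0^tw_s\,dW_s,\qquad Y=G+Z .$$
By the Itô isometry and Doob's inequality,
$$E|Z_s|^2\le\frac{d\,w_s^2}{2\lambda},\qquad E\|Z\|_s^2\le\frac{2d\,w_s^2}{\lambda}. \tag{3.1}$$
Thus the whole past of $Z$ is small compared with its present intensity.

Let $t_j=jT/m$. For $g\in\mathcal C$, let $\pi g\in\mathcal C$ be the piecewise linear path with $(\pi g)_{t_j}=g_{t_{j-1}}$ for $1\le j\le m$. On $[0,t_j]$ it depends only on $g_{t_1},\dots,g_{t_{j-1}}$. Also $\|\pi g\|_s\le\|g\|_s$, and $\pi g\to g$ as $m\to\infty$. By dominated convergence we can choose $m=m(\lambda)\ge\lambda$ such that
$$e^{2\lambda T}E\|\pi G-G\|^2\le1/\lambda. \tag{3.2}$$

Define
$$v_s=\frac{a_s(\pi Y)-a_s(G)}{w_s}.$$
This process is continuous and adapted to $\sigma(G)\vee\sigma(W_r,r\le s)$. By (2.2), $|v_s|\le L(\|Z\|_s+\|\pi G-G\|)/w_s$. Hence (3.1) and (3.2) give
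$$\delta_\lambda^2:=E\int_0^T|v_s|^2ds\le\frac{2L^2T(2d+1)}{\lambda}. \tag{3.3}$$
By construction,
$$Y+A(\pi Y)=G+A(G)+\int_0^\cdot w_s\,(dW_s+v_s\,ds). \tag{3.4}$$

**Step 2: a triangular map.** The Gaussian vector $(Y_{t_1},\dots,Y_{t_m})$ is nondegenerate because of $Z$. Write it as $\Lambda\xi$, where $\Lambda$ is lower triangular and invertible and $\xi=(\xi_1,\dots,\xi_m)$ is standard Gaussian in $(\mathbb R^d)^m$. Define $\alpha=(\alpha_1,\dots,\alpha_m)$ by
$$\Lambda\alpha=\big(A(\pi Y)_{t_1},\dots,A(\pi Y)_{t_m}\big).$$
The variable $A(\pi Y)_{t_j}$ depends only on $Y_{t_1},\dots,Y_{t_{j-1}}$, and $\Lambda^{-1}$ is lower triangular. Therefore $\alpha_j$ is a Lipschitz function of $\xi_1,\dots,\xi_{j-1}$.

The $j$-th block of rows of $\Lambda$ has squared Hilbert–Schmidt norm $E|Y_{t_j}|^2$. Consequently
$$H_\lambda:=\frac{\max_j|A(\pi Y)_{t_j}|^2}{\sigma^2+d/(2\lambda)}\le|\alpha|^2. \tag{3.5}$$
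As $\lambda\to\infty$, (3.1) and (3.2) give $\pi Y\to G$ in probability, and the mesh tends to zero. So $H_\lambda\to\|A(G)\|^2/\sigma^2$ in probability.

**Step 3: proof of (a).** Put $\tau=d_{TV}(G+A(G),G)$. For an adapted drift $v$, the relative entropy of the law of $W+\int_0^\cdot v_sds$ with respect to Wiener measure is at most $\frac12E\int_0^T|v_s|^2ds$ [14, Proposition 1]. Apply this conditionally on $G$. The inequalities of Pinsker and Jensen give
$$d_{TV}\Big(\big(G,\,W+\textstyle\int_0^\cdot v_s\,ds\big),\,(G,W)\Big)\le\delta_\lambda/2 .$$
By (3.4), the law of $Y+A(\pi Y)$ is thus within $\delta_\lambda/2$ of that of $G+A(G)+Z$. Since $Z$ is independent of $G$, the latter is within $\tau$ of the law of $Y$. Restricting to the grid and applying $\Lambda^{-1}$, we obtain
$$\tau':=d_{TV}(\xi+\alpha,\xi)\le\tau+\delta_\lambda/2. \tag{3.6}$$

The triangular map $\xi\mapsto\xi+\alpha$ is a bijection, and it preserves Lebesgue measure by Fubini's theorem. If $p_0$ and $p_1$ are the densities of $\xi$ and $\xi+\alpha$, then $p_1(\xi+\alpha)=p_0(\xi)$. Hence
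$$1-\tau'=\int\min(p_0,p_1)\le\int\sqrt{p_0p_1}=E\exp\left(-\tfrac12\xi\cdot\alpha-\tfrac14|\alpha|^2\right).$$
By Hölder's inequality, the right side is at most
$$\left(E\,e^{-\frac34\xi\cdot\alpha-\frac9{32}|\alpha|^2}\right)^{2/3}\left(E\,e^{-\frac3{16}|\alpha|^2}\right)^{1/3}.$$
The first expectation equals $1$, as is seen by integrating $\xi_m,\dots,\xi_1$ in turn. Therefore $Ee^{-3|\alpha|^2/16}\ge(1-\tau')^3\ge1-3\tau'$. With (3.5) and (3.6), this gives
$$E\big[1-e^{-3H_\lambda/16}\big]\le3\tau+\tfrac32\delta_\lambda .$$
Letting $\lambda\to\infty$ and using (3.3) proves (a).

**Step 4: proof of (b).** Let $\ell(g)=\sum_j\ell_j\cdot g_{t_j}$ with $\ell_j\in\mathbb R^d$. This functional is a pointwise limit of functionals $\langle u,\cdot\rangle$ with bounded norms, so the hypothesis extends to it. By independence of $Z$ and $G$, we get $E[\ell(A(G))e^{i\ell(Y)}]=0$.

Gaussian integration by parts in $W$, with the adapted integrand $v$, now gives
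$$E\left[e^{i\ell(Y)}\int_0^Tv_s\cdot dW_s\right]=iE\left[e^{i\ell(Y)}\,\ell\Big(\int_0^\cdot w_sv_s\,ds\Big)\right]=iE\big[e^{i\ell(Y)}\ell(A(\pi Y))\big].$$
Since $\alpha_j$ does not depend on $\xi_j$, integration by parts in $\xi$ shows that the last expression equals $E[e^{i\ell(Y)}\,\xi\cdot\alpha]$. As $\ell$ is arbitrary,
$$\xi\cdot\alpha=E\left[\int_0^Tv_s\cdot dW_s\,\Big|\,\xi\right].$$
The terms $\xi_j\cdot\alpha_j$ are martingale differences, so
$$EH_\lambda\le E|\alpha|^2=E(\xi\cdot\alpha)^2\le\delta_\lambda^2 .$$
By (3.3) and Fatou's lemma, $E\|A(G)\|^2=0$. □

We can now prove the rigidity theorem.

**Theorem 3.2.** *Let $G$ be any noise, with support $\mathcal K$. Let $U$ be a Volterra map or, more generally, a locally Volterra homeomorphism. Then $U(G)$ is a Gaussian process if and only if $U$ is affine on $\mathcal K$. It is a centered Gaussian process if and only if $U$ is linear on $\mathcal K$.*

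*Proof.* If $U$ is affine on $\mathcal K$, then $U(G)$ is Gaussian with mean $U(0)$. It remains to show that $U$ is affine on $\mathcal K$ when $U(G)$ is Gaussian.

Let $\mathbf G$ consist of three independent copies of $G$, so that it is a noise in $\mathbb R^{3d}$. Let $\mathbf U=U\times U\times U$, and define $\rho:\mathcal C^3\to\mathcal C^3$ by
$$(\rho\mathbf g)^l=\tfrac23(g^1+g^2+g^3)-g^l,\qquad l=1,2,3 .$$
The matrix of $\rho$ is symmetric and orthogonal, and it fixes $(1,1,1)$. Hence $\rho$ preserves the law of three independent copies of any Gaussian process, centered or not. It follows that
$$S=\rho\,\mathbf U^{-1}\rho\,\mathbf U$$
preserves the law of $\mathbf G$.

Define $S_n$ in the same way from the maps $U_n$ of Definition 2.2. Since $\rho$ acts pointwise in time and $\rho^2=I$, the map $\rho\mathbf U_n^{-1}\rho$ is a Volterra map. By Lemma 2.3(i), so is $S_n$.

For each $h$ we have $U_n(U^{-1}h)=h$, and so $U_n^{-1}h=U^{-1}h$, for large $n$. Thus, for each $\mathbf g$, $S_n\mathbf g=S\mathbf g$ for large $n$. In particular,
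$$d_{TV}(S_n\mathbf G,\mathbf G)\le P(S_n\mathbf G\ne S\mathbf G)\to0 .$$
Apply Proposition 3.1(a) to $S_n-I$ and let $n\to\infty$. By dominated convergence, $S\mathbf G=\mathbf G$ almost surely. By continuity,
$$\mathbf U\rho=\rho\mathbf U\quad\text{on }\mathcal K^3. \tag{3.7}$$

Put $U^0=U-U(0)$. The third coordinate of (3.7) at $(g,h,0)$ reads
$$U^0\big(\tfrac23(g+h)\big)=\tfrac23\big(U^0g+U^0h\big).$$
Comparing with the same identity at $(g+h,0,0)$ gives $U^0(g+h)=U^0g+U^0h$. A continuous additive map is linear. □

**Remark 3.3.** Stroock [18] describes the measurable maps that are assumed to satisfy an identity like (3.7). Here that identity is forced by the Volterra structure.

The constant $L$ in (2.2) cannot be replaced by $L/s$ in Proposition 3.1. Indeed, $g\mapsto g-\int_0^\cdot s^{-1}g_s\,ds$ preserves Wiener measure [11]. See [12] for other self-similar processes.

We return to $X=\Phi_b(G)$. Call $f\in\mathcal B$ *compatible* if $\Phi_f(\tilde G)$ has the law of $X$ for some noise $\tilde G$. Equivalently, $\Gamma_f(X)$ is a noise, and then $\tilde G$ has the law of $\Gamma_f(X)$.

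Let $V_b$ be the largest subspace $V\subset\mathbb R^d$ with the following property: for each $v\in V$ there is $v'\in V$ such that
$$v\cdot b(y)=v'\cdot(y-x_0)\quad\text{for all }y\in\mathbb R^d .$$
It exists because a sum of such subspaces has the same property. The orthogonal projection of $X-x_0$ on $V_b$ solves an autonomous linear equation started at zero.

**Theorem 3.4.** *Let $G$ be any noise and let $b,f\in\mathcal B$.*

(a) *The drift $f$ is compatible if and only if $g\mapsto(b-f)(\Phi_b(g)_t)$ is linear on $\mathcal K$ for every $t\in[0,T]$.*

(b) *Every compatible drift has the same noiseless solution and the same trend as $b$.*

(c) *If $f$ is compatible and $b-f$ is bounded, then $f=b$ on the support of the law of $X_t$ for every $t$, and $\Gamma_f(X)=G$ almost surely.*

(d) *Under (N), the compatible drifts are exactly the functions $b(y)+M(y-x_0)$, where the rows of the matrix $M$ belong to $V_b$. In particular, $b$ is the only compatible drift if and only if $V_b=\{0\}$.*

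*Proof.* By Lemma 2.3(iii) and Theorem 3.2, $f$ is compatible if and only if the map (2.3) is linear on $\mathcal K$. Differentiating its integral term in $t$ gives (a).

Taking $g=0$ in (a) gives $f(x_t)=b(x_t)$ for all $t$. Hence $x=\Phi_f(0)$, which proves (b). A linear map with bounded range vanishes, which proves (c).

For (d), let $\mathcal F$ be the vector space of continuous functions $F:\mathbb R^d\to\mathbb R$ such that $g\mapsto F(\Phi_b(g)_t)$ is linear on $\mathcal K$ for all $t$. With $\kappa$ as in (N), put $t_*=\inf\{t:\kappa_t\ne0\}$. Let $s_n$ maximize $|\kappa|$ on $[0,(t_*+1/n)\wedge T]$. Then $s_n>t_*$, $s_n\to t_*$ and $\kappa_{s_n}\neq0$. For $F\in\mathcal F$, Lemma 2.3(iv) gives
$$F(x_{t_*}+y)=\lim_{n\to\infty}F\big(\Phi_b(\kappa y/\kappa_{s_n})_{s_n}\big),\qquad y\in\mathbb R^d .$$
The right side is linear in $y$, so $F$ is affine. Taking $t=0$ in the definition of $\mathcal F$ gives $F(x_0)=0$. Hence $\mathcal F=\{y\mapsto v\cdot(y-x_0):v\in V\}$ for a subspace $V$.

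For $v\in V$, the quantity
$$\int_0^tv\cdot b(\Phi_b(g)_s)\,ds=v\cdot(\Phi_b(g)_t-x_0)-v\cdot g_t$$
is linear in $g\in\mathcal K$. Therefore $v\cdot b\in\mathcal F$, and so $V\subset V_b$. If $f$ is compatible, the coordinates of $f-b$ belong to $\mathcal F$ by (a). Thus $f$ has the stated form.

Conversely, let $f(y)=b(y)+M(y-x_0)$ with the rows of $M$ in $V_b$. The projection of $\Phi_b(g)-x_0$ on $V_b$ solves a linear equation, so (2.3) is a linear Volterra map on $\mathcal C$. This map is onto, which shows that $f\in\mathcal B$. It sends $G$ to a noise, so $f$ is compatible. □

For $d=1$ the space $V_b$ is $\{0\}$ or $\mathbb R$, and we obtain a complete answer.

**Corollary 3.5.** *Let $d=1$, let $b\in\mathcal B$ and let $G$ be any nonzero noise. If $b$ is not of the form $\theta(y-x_0)$, the law of $X$ determines both $b$ on all of $\mathbb R$ and the covariance of $G$. If $b$ is of this form, the compatible drifts are the functions $\theta'(y-x_0)$, $\theta'\in\mathbb R$.*

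In dimension one the scale on which the noise is additive is also determined.

**Proposition 3.6.** *Let $d=1$ and $b,f\in\mathcal B$, and let $G,\tilde G$ be noises with $G$ nonzero. Let $\psi$ be an increasing homeomorphism of $\mathbb R$. If $(\psi(X_t))_{t\le T}$ has the law of $\Phi_f(\tilde G)$, then $\psi$ is affine.*

*Proof.* Let $[0,t_*]$ be the largest initial interval on which $X$ is deterministic. Then $t_*<T$, and this is also the largest initial interval on which $G$ vanishes, and likewise for $\tilde G$. For $t>t_*$ put $\sigma_t^2=\max_{s\le t}EG_s^2>0$. We claim that, for $r>0$ and either sign,
$$\lim_{t\downarrow t_*}\sigma_t^2\log P\Big(\max_{t_*\le s\le t}\pm(X_s-x_{t_*})\ge r\Big)=-\frac{r^2}2. \tag{3.8}$$

Fix $\delta\in(0,r)$. For $t$ close to $t_*$, Lemma 2.3(iv) gives $|X_s-x_{t_*}-G_s|\le\delta$ on $[t_*,t]$ whenever $\|G\|_t\le3r$. So the probability in (3.8) lies between
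$$\max_{s\le t}P(G_s\ge r+\delta)-P(\|G\|_t>3r)\qquad\text{and}\qquad P(\|G\|_t\ge r-\delta).$$
Gaussian concentration [3] gives $P(\|G\|_t\ge E\|G\|_t+a)\le e^{-a^2/(2\sigma_t^2)}$ for $a\ge0$. Both $E\|G\|_t$ and $\sigma_t$ tend to zero as $t\downarrow t_*$. The normal tail estimate then yields (3.8), on letting $\delta\to0$.

Apply (3.8) also to $\psi(X)$, with $\tilde\sigma_t$ defined from $\tilde G$. Comparing the two limits for the same event, we get
$$\frac{|\psi(x_{t_*}\pm r)-\psi(x_{t_*})|}{r}=\lim_{t\downarrow t_*}\frac{\tilde\sigma_t}{\sigma_t}.$$
The right side depends neither on $r$ nor on the sign. □

**Remark 3.7.** Consider $dY_t=\mu(Y_t)dt+\varsigma(Y_t)\circ dG_t$, $Y_0=y_0$, with $\varsigma$ positive and continuous and $G$ nonzero. Suppose that $F(y)=\int_{y_0}^y dz/\varsigma(z)$ maps $\mathbb R$ onto $\mathbb R$. Interpret the equation as saying that $F(Y)$ solves (2.1), with $x_0=0$ and drift $(\mu/\varsigma)\circ F^{-1}\in\mathcal B$. Within this class, Proposition 3.6 shows that the law of $Y$ determines $\varsigma$ up to a constant factor. By Corollary 3.5 it also determines $\mu$, unless $\mu/\varsigma$ is a multiple of $F$.

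**Remark 3.8.** The fixed initial value cannot be replaced by one that depends arbitrarily on the noise. Let $X$ be a stationary reversible solution of $dX_t=b(X_t)dt+dW_t$. By time reversal, $X_t-X_0+\int_0^tb(X_s)ds$ is also a Brownian motion. So both $b$ and $-b$ leave a Gaussian residual.

## 4 Consistency of the estimator

At a fixed noise level one path cannot suffice in general, since for Brownian noise and bounded drifts the laws of $X$ are equivalent. We therefore observe independent copies $X^1,\dots,X^N$ of $X$, with empirical law $\mu_N$.

Let $\nu$ be Wiener measure on $\mathcal C$, and let $\|\cdot\|_\nu$ be the norm of $L^2(\nu;\mathbb C)$. For $f\in\mathcal B$ and a probability measure $\mu$ on $x_0+\mathcal C$, define
$$\varphi_{f,\mu}(u)=\int e^{i\langle u,\Gamma_f(\omega)\rangle}\mu(d\omega),\qquad D(f,\mu)(u)=\varphi_{f,\mu}(\sqrt2u)-\varphi_{f,\mu}(u)^2 .$$
Pólya's theorem states that a characteristic function satisfying $\varphi(\sqrt2z)=\varphi(z)^2$ for all real $z$ is that of a centered, possibly degenerate, normal law. No moment assumption is needed [5, Chapter 3]. Now $D(f,\mu)$ is continuous in $u$ and $\nu$ has full support. Hence, if $P_X$ is the law of $X$,
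$$\|D(f,P_X)\|_\nu=0\iff f\text{ is compatible}. \tag{4.1}$$

Given a compact set $\Theta\subset\mathcal B$, choose a measurable minimizer
$$\hat b_N\in\operatorname*{arg\,min}_{f\in\Theta}\|D(f,\mu_N)\|_\nu,\qquad\text{and put}\quad\hat x=\Phi_{\hat b_N}(0). \tag{4.2}$$
This estimator uses no bandwidth and no information on the covariance. The squared contrast is an explicit finite sum, because
$$\int e^{i\langle u,g\rangle}\nu(du)=\exp\left(-\frac12\int_0^T\Big|\int_t^Tg_s\,ds\Big|^2dt\right).$$

**Theorem 4.1.** *Let $\Theta\subset\mathcal B$ be compact.*

(a) *For every tight family $\mathcal G$ of laws of noises,*
$$\lim_{N\to\infty}\ \sup_{b\in\Theta}\ \sup_{\gamma\in\mathcal G}\ E_{b,\gamma}\Big[\sup_{0\le t\le T}\big|\hat b_N(\hat x_t)-b(x_t)\big|^2\Big]=0 .$$

(b) *Fix $b\in\Theta$ and a noise. If $b$ is the only compatible drift in $\Theta$, then almost surely $\hat b_N\to b$ locally uniformly, and the empirical law of the residuals $\Gamma_{\hat b_N}(X^l)$ converges weakly to the law of $G$.*

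*Proof.* If $f_n\to f$ and $\mu^n\to\mu$ weakly, then Lemma 2.3(ii) and the extended continuous mapping theorem show that the laws of the residuals converge weakly. By dominated convergence, $\|D(f,\mu)\|_\nu$ is jointly continuous. This has the following consequence.

$(*)$ *Let $\mu^n\to P_X$, where the drift $b$ of $X$ is in $\Theta$. Let $f_n$ minimize $\|D(\cdot,\mu^n)\|_\nu$ on $\Theta$. Then every limit point $f$ of $(f_n)$ is compatible.*

Indeed, along a subsequence,
$$\|D(f,P_X)\|_\nu=\lim\|D(f_n,\mu^n)\|_\nu\le\lim\|D(b,\mu^n)\|_\nu=0,$$
and (4.1) applies. Since $\mu_N\to P_X$ almost surely, $(*)$ and the compactness of $\Theta$ prove (b).

Suppose that (a) fails. Along a subsequence there are then $b_N\in\Theta$ and $\gamma_N\in\mathcal G$ for which the risk stays above some $\delta>0$. By compactness and tightness, we may assume that $b_N\to b\in\Theta$ and $\gamma_N\to\gamma$. A weak limit of centered Gaussian laws is centered Gaussian. By Lemma 2.3(ii), the laws of the solutions converge to the law $P_X$ associated with $(b,\gamma)$.

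Realize all the samples on one probability space. For a bounded continuous $F$, the variance of $\int F\,d\mu_N$ is at most $\|F\|_\infty^2/N$. Using a countable convergence-determining class of such functions, we get $\mu_N\to P_X$ almost surely along a further subsequence.

The map sending $f\in\Theta$ to its trend is continuous for the uniform norm, and hence bounded. By $(*)$ and Theorem 3.4(b), the trend of $\hat b_N$ converges almost surely to that of $b$. The trend of $b_N$ has the same limit. By bounded convergence the risk tends to zero, which is a contradiction. □

**Remark 4.2.** The class $\Theta_0(L)$ of [2], consisting of uniformly bounded $L$-Lipschitz functions, is compact. For any $C,\beta>0$, the noises satisfying
$$E|G_t-G_s|^2\le C|t-s|^{2\beta} \tag{4.3}$$
form a tight family, by Kolmogorov's criterion. Hence (a) holds uniformly over all the noises $\varepsilon G$ of [2] with $\varepsilon\le1$ and with fixed constants in their hypothesis (H). By Corollary 3.5, part (b) applies to every drift in $\Theta_0(L)$ and every nonzero scalar noise.

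We turn to the rate of convergence in the families
$$b_\theta=\phi_0+\sum_{k=1}^p\theta_k\phi_k,\qquad\Theta=\{b_\theta:\theta\in Q\},$$
where $\phi_0,\dots,\phi_p$ are Lipschitz and $Q\subset\mathbb R^p$ is compact. We write $\hat b_N=b_{\hat\theta_N}$. Identifiability alone gives the parametric rate.

**Theorem 4.3.** *Let $G$ be any noise, and let $b=b_{\theta^*}$ with $\theta^*$ interior to $Q$. Assume that $b_\theta$, $\theta\in\mathbb R^p$, is compatible only for $\theta=\theta^*$. This holds, for example, if (N) holds, $V_b=\{0\}$ and $\phi_1,\dots,\phi_p$ are linearly independent. Then $\sqrt N(\hat\theta_N-\theta^*)$ converges in law to a centered Gaussian vector.*

*Proof.* The maps $A_k(g)=\int_0^\cdot\phi_k(\Phi_b(g)_s)\,ds$ are Volterra fields, and
$$\Gamma_{b_\theta}(X)=G-\sum_k(\theta_k-\theta_k^*)A_k(G).$$
Each $\|A_k(G)\|$ has all moments. Regard $\mathbb H=L^2(\nu;\mathbb C)$ as a real Hilbert space. Let $J:\mathbb R^p\to\mathbb H$ be the derivative of $\theta\mapsto D(b_\theta,P_X)$ at $\theta^*$.

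**Step 1: $J$ is injective.** Suppose that $Jv=0$, and put $A=\sum_kv_kA_k$. Define
$$\varphi(u)=Ee^{i\langle u,G\rangle},\qquad q(u)=\frac{E[\langle u,A(G)\rangle e^{i\langle u,G\rangle}]}{\varphi(u)}.$$
Then $(Jv)(u)=-i\varphi(u)^2\,[q(\sqrt2u)-2q(u)]$. By continuity, $q(\sqrt2u)=2q(u)$ for all $u\in\mathcal C$. Hence $q(u)=2^nq(2^{-n/2}u)$ for all $n$. As $z\to0$,
$$q(zu)=zE\langle u,A(G)\rangle+iz^2E[\langle u,A(G)\rangle\langle u,G\rangle]+O(z^3).$$
It follows that $EA(G)=0$ and that $q(u)=iE[\langle u,A(G)\rangle\langle u,G\rangle]$ is a quadratic form.

Take $\mathbf G$ and $\rho$ as in the proof of Theorem 3.2, and let $\mathbf A=A\times A\times A$. For $\mathbf u\in\mathcal C^3$,
$$E\big[\langle\mathbf u,\mathbf A(\mathbf G)\rangle e^{i\langle\mathbf u,\mathbf G\rangle}\big]=\Big(\prod_{l=1}^3\varphi(u^l)\Big)\sum_{l=1}^3q(u^l).$$
Both $\log\varphi$ and $q$ are quadratic forms, so the right side is unchanged when $\mathbf u$ is replaced by $\rho\mathbf u$. Since $\rho\mathbf G$ has the law of $\mathbf G$, the Volterra field $\rho\mathbf A\rho-\mathbf A$ satisfies the hypothesis of Proposition 3.1(b). Therefore $\mathbf A\rho=\rho\mathbf A$ on $\mathcal K^3$.

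The argument following (3.7) shows that $A$ is affine on $\mathcal K$. It is linear because $EA(G)=0$. Thus $G-A(G)$ is a noise, so $b_{\theta^*+v}$ is compatible, and $v=0$.

**Step 2: expansion of the contrast.** Write $D_N(\theta)=D(b_\theta,\mu_N)$ and $\Delta_N=\varphi_{b,\mu_N}-\varphi$. Then
$$D_N(\theta^*)(u)=\Delta_N(\sqrt2u)-2\varphi(u)\Delta_N(u)-\Delta_N(u)^2 .$$
The first two terms form an average of bounded, centered i.i.d. elements of $\mathbb H$, while $E\|\Delta_N^2\|_\nu^2=O(N^{-2})$. By the central limit theorem in Hilbert space, $\zeta_N=\sqrt N D_N(\theta^*)$ converges in law to a centered Gaussian element.

The derivative $J_N$ of $D_N$ at $\theta^*$ satisfies $E|J_N(u)-J(u)|^2\le C\|u\|^2/N$. The second derivatives of $D_N(\theta)(u)$ are bounded, uniformly in $\theta$, by $C\|u\|^2N^{-1}\sum_{l,k}\|A_k(G^l)\|^2$, where $G^l=\Gamma_b(X^l)$. Hence, for any random sequence $\theta_N\to\theta^*$ in probability,
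$$D_N(\theta_N)=N^{-1/2}\zeta_N+J(\theta_N-\theta^*)+o_P(|\theta_N-\theta^*|). \tag{4.4}$$

**Step 3: conclusion.** We follow the standard argument of [16]. It uses only the consistency of $\hat\theta_N$, given by Theorem 4.1(b), and the bound
$$\|D_N(\hat\theta_N)\|_\nu\le\min_{\theta\in Q}\|D_N(\theta)\|_\nu+o_P(N^{-1/2}). \tag{4.5}$$
By (4.4), (4.5) and the injectivity of $J$, the sequence $\hat h_N=\sqrt N(\hat\theta_N-\theta^*)$ is bounded in probability.

Let $h_N=-(J^*J)^{-1}J^*\zeta_N$. With probability tending to one, $\theta^*+h_N/\sqrt N\in Q$. So (4.4) and (4.5) give
$$\|\zeta_N+J\hat h_N\|_\nu\le\|\zeta_N+Jh_N\|_\nu+o_P(1).$$
The vector $\zeta_N+Jh_N$ is orthogonal to the range of $J$. By Pythagoras' theorem, $J(\hat h_N-h_N)=o_P(1)$. Thus $\hat h_N=h_N+o_P(1)$, and $h_N$ is asymptotically centered Gaussian. □

**Remark 4.4.** The rate $\sqrt N$ cannot be improved in general, since it is the optimal rate when the noise is known to be Brownian. We do not claim that the limiting variance is optimal, and we do not obtain a rate for infinite-dimensional classes $\Theta$.

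## 5 Discrete time version of the estimator

Suppose that each path is observed only at the times $jT/m$, $0\le j\le m$, where $m=m_N$. Let $\iota_m\omega$ be the piecewise linear interpolation of a path $\omega$ at these times. Let $\tilde\mu_N$ be the empirical law of $\iota_mX^1,\dots,\iota_mX^N$. Define $\tilde b_N$ by (4.2) with $\tilde\mu_N$ in place of $\mu_N$, and write $\tilde b_N=b_{\tilde\theta_N}$ in the parametric case.

**Theorem 5.1.**

(a) *If $m_N\to\infty$, at any speed, then Theorem 4.1 holds for $\tilde b_N$, with the residuals computed from the interpolated paths.*

(b) *Under the assumptions of Theorem 4.3, suppose that (4.3) holds with $\beta\in(0,1]$ and that $Nm_N^{-2\beta}\to0$. Then $\sqrt N(\tilde\theta_N-\theta^*)$ has the same limit law as $\sqrt N(\hat\theta_N-\theta^*)$.*

*Proof.* (a) If $\omega^N\to\omega$ uniformly, then $\iota_{m_N}\omega^N\to\omega$. By the extended continuous mapping theorem, $\tilde\mu_N\to P_X$ whenever $\mu_N\to P_X$. This convergence is the only property of the data used when applying $(*)$, so the proof of Theorem 4.1 carries over.

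(b) Let $L$ be a common Lipschitz constant of the drifts $b_\theta$, $\theta\in Q$. Then
$$\big|\langle u,\Gamma_{b_\theta}(\omega)-\Gamma_{b_\theta}(\omega')\rangle\big|\le(1+LT)\,\|u\|\int_0^T|\omega_t-\omega'_t|\,dt .$$
By (2.1) and (4.3), $E|X_t-X_s|\le C|t-s|^\beta$. Therefore
$$E\sup_{\theta\in Q}\|D(b_\theta,\tilde\mu_N)-D(b_\theta,\mu_N)\|_\nu\le C\int_0^TE|(\iota_mX)_t-X_t|\,dt\le Cm_N^{-\beta}=o(N^{-1/2}).$$
So $\tilde\theta_N$ satisfies (4.5), and it is consistent by (a). Step 3 of the proof of Theorem 4.3 then gives $\sqrt N(\tilde\theta_N-\theta^*)=h_N+o_P(1)$. □

## References

[1] L. Ambrosio, Transport equation and Cauchy problem for BV vector fields, Invent. Math. **158** (2004), 227–260.

[2] H. Araya, S. Torres, R. Rubilar, Stochastic differential equations driven by small general Gaussian noise: Non parametric estimation, Mat. Contemp. **58** (2023), 220–233.

[3] V. I. Bogachev, *Gaussian Measures*, American Mathematical Society, Providence, 1998.

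[4] V. I. Bogachev, A. V. Kolesnikov, K. V. Medvedev, Triangular transformations of measures, Sb. Math. **196** (2005), 309–335.

[5] W. Bryc, *The Normal Distribution: Characterizations with Applications*, Lecture Notes in Statistics 100, Springer, New York, 1995.

[6] Y. Chen, H. Zhou, Parameter estimation for an Ornstein–Uhlenbeck process driven by a general Gaussian noise, Acta Math. Sci. **41** (2021), 573–595.

[7] F. Comte, V. Genon-Catalot, Nonparametric drift estimation for i.i.d. paths of stochastic differential equations, Ann. Statist. **48** (2020), 3336–3365.

[8] F. Comte, N. Marie, Nonparametric estimation for i.i.d. paths of fractional SDE, Stat. Inference Stoch. Process. **24** (2021), 669–705.

[9] C. Dieball, L. Rydin Gorjão, K. Lehnertz, D. Witthaut, Uncovering nonlinear dynamics hidden by correlated noise, arXiv:2611.41547 (2026).

[10] P. O. Hoyer, D. Janzing, J. M. Mooij, J. Peters, B. Schölkopf, Nonlinear causal discovery with additive noise models, Adv. Neural Inf. Process. Syst. **21** (2008), 689–696.

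[11] T. Jeulin, M. Yor, Filtration des ponts browniens et équations différentielles stochastiques linéaires, in *Séminaire de Probabilités XXIV*, Lecture Notes in Math. 1426, Springer, 1990, 227–265.

[12] C. Jost, A note on ergodic transformations of self-similar Volterra Gaussian processes, Electron. Commun. Probab. **12** (2007), 259–266.

[13] Yu. A. Kutoyants, *Identification of Dynamical Systems with Small Noise*, Kluwer, Dordrecht, 1994.

[14] J. Lehec, Representation formula for the entropy and functional inequalities, Ann. Inst. Henri Poincaré Probab. Stat. **49** (2013), 885–899.

[15] M. N. Mishra, B. L. S. Prakasa Rao, Nonparametric estimation of trend for stochastic differential equations driven by fractional Brownian motion, Stat. Inference Stoch. Process. **14** (2011), 101–109.

[16] A. Pakes, D. Pollard, Simulation and the asymptotics of optimization estimators, Econometrica **57** (1989), 1027–1057.

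[17] C. Stricker, Semimartingales gaussiennes, application au problème de l'innovation, Z. Wahrsch. Verw. Gebiete **64** (1983), 303–312.

[18] D. W. Stroock, Maps that take Gaussian measures to Gaussian measures, Illinois J. Math. **54** (2010), 1343–1355.

[19] M. Talagrand, Transportation cost for Gaussian and other product measures, Geom. Funct. Anal. **6** (1996), 587–600.

[20] C. Willers, O. Kamps, Non-parametric estimation of a Langevin model driven by correlated noise, Eur. Phys. J. B **94** (2021), 149.
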